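# Exact Gain and Disturbance-Energy Thresholds for Hierarchical Pitch Control of an Uncertain Wind Turbine Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper determines exactly when the hierarchical pitch controller of Ameli and Anubi achieves a prescribed $\mathcal L_2$-gain from the wind to the rotor speed error. The rotor model is first order and starts at its operating point. Its coefficients vary arbitrarily in time, with bounded speed and wind sensitivities and a control effectiveness bounded from below. First, with ideal actuators and a sector bound on the saturation, the known sufficient gain condition is replaced by an explicit necessary and sufficient one. The new threshold is always strictly below what any quadratic storage function can certify. Then, the sector bound is dropped and a critical wind energy is computed. Above this energy, no controller that respects the pitch limits can guarantee the gain. Below it, a non-adaptive version of the two-layer controller does so, without assuming time-scale separation and despite arbitrarily time-varying actuator faults. This last result requires an upper bound on the effectiveness and a known bound on the fault severity, and it places no limit on the pitch rate or the actuator command.*

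## 1 Introduction

Above the rated wind speed, a wind turbine (WT) holds its rotor speed by pitching the blades. A higher feedback gain rejects gusts better, but it also works the hydraulic actuators harder and saturates them sooner. A designer therefore needs the smallest gain that guarantees a given attenuation, and the largest disturbance for which any guarantee is possible.

In [1], a saturated proportional-integral (PI) law is designed for the rotor and an adaptive law for the faulty actuators. The main theorem gives a gain condition under which the $\mathcal L_2$-gain of the high-level loop is at most $\gamma$. However, the condition is only sufficient, and it diverges as the integral action vanishes. It also uses a sector bound on the saturation that holds only on bounded sets, and the two layers are analyzed separately. In [2], the same condition is derived for a wider class of hierarchical systems without saturation, and finding the least upper bound on the gain is left as future work.

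The PI control of uncertain first-order systems has also been studied in general. In [3], a necessary and sufficient condition is given for regulating scalar time-invariant plants. In [4], the exact PI region is found for plants with at least two channels, where quadratic Lyapunov functions lose nothing. However, these results concern regulation rather than disturbance attenuation. In [5], the $\gamma$-dissipativity of PI loops is certified with quadratic storage functions, but the conditions are only sufficient.

With time-varying coefficients, the problem becomes one of computing the gain of a switched system. In [6], that problem is solved completely for first-order systems by a variational method. However, a PI loop has order two. In [7], the finiteness of the gain is studied. In [8, 9], the stability of planar switched systems is decided by following a worst trajectory for half a turn. That idea is borrowed here and extended to a gain problem. In [10], matrix inequalities estimate the disturbance energy that a saturated linear loop tolerates, and its gain on such disturbances. However, these are estimates and not limits valid for all controllers.

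This paper contributes (i) a necessary and sufficient form of the main theorem of [1], which also answers the question of [2] for the high-level error system; (ii) the exact, smaller threshold for time-invariant rotors in the unsaturated range; and (iii) the exact wind energy up to which the gain can be guaranteed under pitch limits, with a two-layer design that reaches every smaller energy when the effectiveness and the fault severity are bounded.

Section 2 fixes the notation and Section 3 states the model. Section 4 contains the theorems and their proofs, and Section 5 evaluates them on the data of [1]. Sections 6 and 7 give conclusions and open questions.

## 2 Notation and Preliminary

For a locally square-integrable signal, $\|f\|_t^2=\int_0^t|f|^2d\tau$, and its *energy* is $\int_0^\infty|f|^2d\tau$. The function $\mathsf{sat}(s,s_1,s_2)$ projects $s$ onto $[s_1,s_2]$, and $\mathbf 1=[1\ 1\ 1]^\top$. Solutions are absolutely continuous, and differential relations hold almost everywhere. Recall that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

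**Definition 1** (cf. [11]). A system with input $\widetilde\nu$ and output $x$ has *$\mathcal L_2$-gain at most $\gamma$* if every solution from the zero state satisfies
$$\|x\|_t\le\gamma\|\widetilde\nu\|_t\tag{1}$$
for all $t\ge0$. It is *$\gamma$-dissipative* if a locally Lipschitz storage function $V\ge0$ with $V(0)=0$ satisfies $\dot V\le\gamma^2\widetilde\nu^2-x^2$ along all solutions. This implies (1).

**Lemma 1.** *Let $\psi>0$, $\dot y=\psi x$, $y(0)=0$ and $\sigma=x+y$. Then $\|x\|_t\le\|\sigma\|_t$ and $|y(t)|\le\sqrt\psi\,\|\sigma\|_t$. Moreover, $y(t)$ lies in the convex hull of $0$ and $\sigma([0,t])$.*

*Proof.* Expanding the square gives $\|\sigma\|_t^2=\|x\|_t^2+\|y\|_t^2+y(t)^2/\psi$. Also, $y(t)=\int_0^t\psi e^{-\psi(t-\tau)}\sigma(\tau)\,d\tau$. ∎

## 3 Problem Formulation

### 3.1 Drive-train Dynamics

The rotor obeys $\dot\omega_r=f(\nu,\omega_r,\boldsymbol\theta)$, where $\nu$ is the wind speed and $\boldsymbol\theta\in\mathbb R^3$ collects the pitch angles. Let $(\nu_0,\omega_{r0},\theta_0\mathbf 1)$ be a known equilibrium, and let $\widetilde\nu$, $x$ and $\widetilde{\boldsymbol\theta}$ be the deviations from it. As in [1], the mean value theorem gives
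$$\dot x=\rho_\omega x+\rho_\nu\widetilde\nu+\boldsymbol\rho_\theta^\top\widetilde{\boldsymbol\theta},\qquad x(0)=0.\tag{2}$$

**Assumption 1.** The coefficients are measurable, locally bounded functions of time. For positive constants $a,c,\varphi$,
$$|\rho_\omega|\le a,\qquad|\rho_\nu|\le c,\qquad b\triangleq-\boldsymbol\rho_\theta^\top\mathbf 1\ge\varphi .$$

These are the bounds of [1, Assumption 2], with $a=\bar\rho_\omega$, $c=\bar\rho_\nu$ and the direction $\boldsymbol\rho_0=-\mathbf 1$ chosen there. Such coefficients are called *admissible*. A guarantee for all admissible coefficients applies to a nonlinear rotor for as long as its mean-value coefficients obey the bounds. Necessity always refers to the whole class.

Throughout, $\gamma>0$ is given, and
$$v=\rho_\nu\widetilde\nu,\qquad g=c/\gamma,\qquad A=a+g .$$

### 3.2 Pitch Systems

The pitch angles must stay in $[0,\overline\theta]$, where $0<\theta_0<\overline\theta$. The actuators [1, 12] start at rest at $\theta_0$ and obey
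$$\ddot\theta_j=-2\varrho_j\zeta_0\omega_{n0}\dot\theta_j+\delta_j\omega_{n0}^2(\theta_{rj}-\theta_j),\qquad j=1,2,3.\tag{3}$$
Here $\zeta_0$ and $\omega_{n0}$ are the nominal damping ratio and natural frequency. As in [1], the command $\theta_{rj}$ and the rate $\dot\theta_j$ are unconstrained.

#### 3.2.1 Fault Model

Air in the hydraulic oil lowers $\delta_j$ and $\varrho_j$ from their healthy value $1$. The next assumption is needed only for the complete two-layer loop.

**Assumption 2.** The faults are measurable functions with $\delta_j(t)\in[\underline\delta,1]$ and $\varrho_j(t)\in[0,1]$, where $\underline\delta>0$ is known. The absolute values of the entries of $\boldsymbol\rho_\theta$ sum to at most a known $\bar\varphi\ge\varphi$.

The faults may differ between blades and may change arbitrarily fast.

## 4 Control Development

The high-level law of [1], with gains $k,\psi>0$, is
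$$\theta_d=\theta_0+u,\qquad u=\mathsf{sat}(k\sigma,-\theta_0,\overline\theta-\theta_0),\qquad\sigma=x+y,\qquad y=\psi\int_0^tx\,d\tau.\tag{4}$$

### 4.1 The High-Level Layer

Suppose first that the actuators are ideal, so that $\boldsymbol\theta=\theta_d\mathbf 1$. The analysis in [1] uses the sector bound $\sigma u\ge\mu k\sigma^2$, with $0<\mu\le1$. While this bound holds, the closed loop has the form
$$\dot x=\rho_\omega x-\beta\sigma+v,\qquad\dot y=\psi x,\qquad\beta(t)\ge K\triangleq k\mu\varphi.\tag{5}$$
Every measurable, locally bounded $\beta\ge K$ is admissible in (5). Theorem 1 of [1] shows that the gain is at most $\gamma$ if
$$K\ge1+\frac{(a+2\psi)^2}{4\psi}+\frac{g^2}4=A+\psi+\frac{a^2}{4\psi}+\Big(1-\frac g2\Big)^2.\tag{6}$$

To state the exact condition, let $A<K\le A+\psi$ and define
$$D=K-a,\qquad\epsilon=\tfrac12\sqrt{D^2-g^2},\qquad\Omega=\sqrt{K\psi-\epsilon^2},$$
$$S(\tau)=\frac{\sin\Omega\tau}\Omega,\qquad C(\tau)=\cos\Omega\tau,\qquad H(\tau)=\frac{\sinh\epsilon\tau}\epsilon .$$
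Here $\Omega>0$ because $4\epsilon^2=(D-g)(D+g)<2K\psi$. Let $T\in(0,\pi/\Omega)$ solve
$$\epsilon\coth\epsilon T-\Omega\cot\Omega T=K\Big(1+\frac{S(T)}{H(T)}\Big).\tag{7}$$
The left side increases from $0$ to $\infty$, with derivative $S^{-2}-H^{-2}>0$. It equals $(\ln(H/S))'$, so the right side decreases. Hence $T$ exists, is unique and depends continuously on $K$. Finally, set
$$m=\frac{1/(KS(T))-\cosh\epsilon T}{\sinh\epsilon T},\qquad h=\frac{K+\Omega\cot\Omega T}\epsilon,$$
$$J=\frac{2\epsilon}\psi\big[(K+\psi)h-Km+\epsilon(1-h^2)\big].$$

**Theorem 1.** *Given $\gamma,\psi>0$, there is a number $K^*$ with*
$$A<K^*<A+\psi$$
*such that (5) has $\mathcal L_2$-gain at most $\gamma$ for all admissible coefficients if and only if $K\ge K^*$. For $A<K\le A+\psi$,*
$$K\ge K^*\iff m<1\ \text{ and }\ J\ge D.\tag{8}$$
*For $K\ge K^*$, the system is $\gamma$-dissipative with a positive definite storage function that does not depend on the coefficients.*

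Thus $k\ge K^*/(\mu\varphi)$ replaces (6), and it is strictly weaker for all parameter values. Conversely, suppose that $k\varphi<K^*$. A solution of (5) with $K=k\varphi$ that violates (1) can be scaled down until it does not saturate. So, for some admissible coefficients, the loop (2), (4) itself violates (1) under arbitrarily small winds.

The proof uses a family of arcs that supplies both the storage function and the worst disturbance. For $n\in\mathbb R$ and $0\le\tau\le\pi/\Omega$, define
$$\begin{aligned}
\alpha&=\cosh\epsilon\tau+n\sinh\epsilon\tau,&X&=KS\alpha,&Y&=C\alpha-\epsilon S\hat\alpha,\\
\hat\alpha&=\sinh\epsilon\tau+n\cosh\epsilon\tau,&\hat X&=KS\hat\alpha,&\hat Y&=C\hat\alpha-\epsilon S\alpha,
\end{aligned}$$
$$P=DX-2\epsilon\hat X,\qquad Z=\frac K\psi(DY-2\epsilon\hat Y),\qquad Q=X^2+\frac K\psi Y^2 .$$
Since $\alpha'=\epsilon\hat\alpha$, $\hat\alpha'=\epsilon\alpha$ and $\Omega^2+\epsilon^2=K\psi$, direct calculation gives
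$$X'=KY+2\epsilon\hat X,\quad Y'=-\psi X,\quad\hat X'=K\hat Y+2\epsilon X,\quad\hat Y'=-\psi\hat X,\tag{9}$$
$$K(Y\hat X-X\hat Y)=\epsilon(X^2-\hat X^2),\qquad Q'=4\epsilon X\hat X,\tag{10}$$
$$X'Y-XY'=K\big(\alpha^2+\epsilon^2S^2(1-n^2)\big).\tag{11}$$

For $|n|\le1$, one has $\alpha>0$ and $|\hat\alpha|\le\alpha$. By (11), the point $(X,Y)$ then turns strictly clockwise from $(0,1)$, through $X>0$, to the negative vertical axis. Hence there are unique $T_n$ and $R_n>0$, both continuous in $n$, with
$$(X,Y)(T_n)=R_n(1,-1).$$
By (9), this arc, run from $\tau=T_n$ back to $\tau=0$, solves (5) with $\rho_\omega=a$, $\beta=K$ and $v=P$. Define its *cost* as
$$I_n=\int_0^{T_n}(P^2-g^2X^2)\,d\tau .$$
The scaled copies of the arc fill the cone $\Gamma=\{x\ge0,\ x+y\ge0\}$. On this cone define
$$V_n(sX,sY)=s^2(XP+YZ),\qquad s\ge0,\quad0\le\tau\le T_n .$$

**Lemma 2.** *The following properties hold.*

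1. *For $|n|\le1$, the function $V_n$ is $C^1$ away from the origin, $\partial_xV_n>0$ for $x>0$, and*
$$-(Dx+Ky)\,\partial_xV_n+\tfrac14(\partial_xV_n)^2+\psi x\,\partial_yV_n+g^2x^2=0.\tag{12}$$
*Moreover, $I_n=V_n(0,1)-R_n^2V_n(1,-1)$.*
2. *One has $m>-1$. If $m\ge1$, then $R_1\le1$.*
3. *If $m<1$, then $T_m=T$, $R_m=1$ and $I_m=J-D$. On this arc, $J=4\epsilon^2\int_0^T(X^2+\hat X^2)\,d\tau$.*

*Proof.* (1) By (11), $(s,\tau)$ are smooth coordinates on $\Gamma\setminus\{0\}$. Equations (9) and (10) give $XP'+YZ'=X'P+Y'Z$. Differentiating $V_n$ in $s$ and in $\tau$ therefore yields
$$\nabla V_n(sX,sY)=2s(P,Z).$$
Also, $P\ge(D-2\epsilon)X>0$ when $X>0$. At $s=1$, the left side of (12) equals
$$4\epsilon^2(\hat X^2-X^2)+4\epsilon K(Y\hat X-X\hat Y),$$
which vanishes by (10). Along the arc $v=\frac12\partial_xV_n$, so (12) gives $\dot V_n=v^2-g^2x^2$. Integration gives the formula for $I_n$.

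(2) Let $n$ be real and $0<\tau<\pi/\Omega$. Then $(X,Y)=(1,-1)$ holds exactly when
$$\alpha=\frac1{KS},\qquad\hat\alpha=\alpha\,\frac{K+C/S}\epsilon .$$
A pair $(\alpha,\hat\alpha)$ comes from some $n$ exactly when $\alpha\cosh\epsilon\tau-\hat\alpha\sinh\epsilon\tau=1$. For the displayed pair, this is equation (7). Hence $(X,Y)=(1,-1)$ if and only if $(n,\tau)=(m,T)$. In that case $\hat X(T)=h$ and $Q(T)-Q(0)=1$.

If $m\le-1$, then $\hat\alpha<0$, and $\alpha$ decreases to $\alpha(T)>0$. This gives $Q'\le0$ on $[0,T]$, a contradiction. Likewise $Q'\le0$ for $n=-1$, so $R_{-1}<1$. If $m\ge1$, then $R_n\ne1$ on $[-1,1)$, and continuity gives $R_1\le1$.

(3) The previous step gives $T_m=T$ and $R_m=1$. By (10), $\hat Y(T)=-h-\epsilon(1-h^2)/K$. Inserting this into $I_m=Z(0)-P(T)+Z(T)$ gives $I_m=J-D$. The integral formula follows from
$$P^2-g^2X^2=4\epsilon^2(X^2+\hat X^2)-DQ'.\qquad∎$$

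*Proof of Theorem 1.* Since $\rho_\nu\equiv c$ is admissible, the gain bound is equivalent to
$$\int_0^t(v^2-g^2x^2)\,d\tau\ge0$$
for all $t$, all inputs $v$ and all admissible $\rho_\omega,\beta$, starting from the origin. Call $K$ *good* if this holds.

Any number above a good one is good. If all $K'>K$ are good, then so is $K$: add a small constant to $\beta$ and let it tend to zero. To show that $K$ is good, it suffices to find a positive definite $V$ with
$$\dot V\le v^2-g^2x^2,\tag{13}$$
and then $V/g^2$ is a storage function.

*Step 1: $K=A+\psi$ is good.* Take $V=g\sigma^2+gKy^2/\psi$. Using $2xy\le\sigma^2-x^2$,
$$\begin{aligned}
\dot V&=2g\sigma\big((\rho_\omega+\psi)x-\beta\sigma+v\big)+2gKxy\\
&\le g(a+\psi)(\sigma^2+x^2)-2gK\sigma^2+g^2\sigma^2+v^2+gK(\sigma^2-x^2)\\
&=v^2-g^2x^2 .
\end{aligned}$$

*Step 2: the test in (8) is sufficient.* Suppose that $m<1$ and $J\ge D$. The continuous function $n\mapsto V_n(0,1)-V_n(1,-1)$ equals $J-D\ge0$ at $n=m$. It is negative at $n=1$, because $V_1=(D-2\epsilon)(x^2+Ky^2/\psi)$. Choose a zero $n$, and put
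$$p=V_n(1,-1)=V_n(0,1)=\frac K\psi(D-2\epsilon n)>0 .$$
Define
$$V(x,y)=\begin{cases}V_n(x,y),&(x,y)\in\Gamma,\\V_n(-x,-y),&(x,y)\in-\Gamma,\\py^2,&x\sigma\le0.\end{cases}$$
The pieces agree on their common rays, so $V$ is locally Lipschitz. It is positive definite, since $V_n$ increases strictly in $x$ from its boundary value $py^2$.

Where $x\sigma>0$, both $x\,\partial_xV$ and $\sigma\,\partial_xV$ are positive. Hence $\dot V$ is largest for $\rho_\omega=a$ and $\beta=K$. Then (12) and $v\,\partial_xV\le v^2+\frac14(\partial_xV)^2$ give (13).

Where $x\sigma\le0$, one has $xy\le-x^2$, so $\dot V=2p\psi xy\le-2p\psi x^2$. At $(1,-1)$, Euler's identity gives $\partial_yV_n=\partial_xV_n-2p$, and (12) becomes
$$2p\psi=g^2+(a+\psi)\,\partial_xV_n+\tfrac14(\partial_xV_n)^2\ge g^2 .$$
Thus (13) holds in this region as well.

*Step 3: the test is necessary.* We claim that $K$ is not good if some $n\in[-1,1]$ has $R_n\le1$ and $I_n<0$.

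Consider a pulse of duration $\Delta$ with $\rho_\omega=0$, $v=0$ and $\beta=\Delta^{-2}$. During the pulse,
$$\dot\sigma=\psi(\sigma-y)-\beta\sigma,\qquad\dot y=\psi(\sigma-y),\qquad\tfrac d{dt}(\sigma^2+y^2)\le2\psi\sigma^2 .$$
So the state stays bounded, $y$ changes by $O(\Delta)$, and the final value of $\sigma$ is $O(\Delta)$. As $\Delta\to0$, the transition matrix tends to the reset $(x,y)\mapsto(-y,y)$. The cost of a pulse is nonpositive.

With $\rho_\omega=a$ and $\beta=K$, the system is controllable. Steer it from the origin to $R_n(1,-1)$ at some finite cost $I^0$. Follow the arc to $(0,1)$, and reset to $(-1,1)$. This is the starting point of the same arc scaled by $-1/R_n$. After $N$ arcs, the cost is
$$I^0+I_n\sum_{j=0}^{N-1}R_n^{-2j}\le I^0+NI_n,$$
which is negative for large $N$. Fix such an $N$, keep the same inputs on the arcs, and replace the resets by short pulses. By continuous dependence the cost stays negative, which proves the claim.

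If $m<1$ and $J<D$, apply the claim with $n=m$. If $m\ge1$, apply it with $n=1$. There $R_1\le1$ by Lemma 2, and $I_1<0$ because $P=(D-2\epsilon)X$ and $0<D-2\epsilon<g$.

*Step 4: location of $K^*$.* For $n=1$, (10) gives $Q'\le4\epsilon Q$. Hence
$$R_1^2\le\frac K{K+\psi}\,e^{4\pi\epsilon/\Omega}.$$
This is less than $1$ when $K$ is slightly above $A$. By Step 3, the least good number $K^*$ exceeds $A$.

At $K=A+\psi$, Steps 1 and 3 give $m<1$. Applying the quadratic function of Step 1 along the arc $n=m$ gives
$$J-D=I_m\ge V(0,1)-V(1,-1)=g>0 .$$
By continuity, the test also holds for slightly smaller $K$, so $K^*<A+\psi$. Finally, the function built in Step 2 for $K^*$ serves every $K\ge K^*$. ∎

**Corollary 1.** *(i) A quadratic storage function for (5), common to all admissible coefficients, exists if and only if $K\ge A+\psi$. (ii) As $\psi\to0$ with $a$ and $g$ fixed,*
$$K^*=A+(1+o(1))\frac{\psi^{3/2}}{\pi\sqrt A}.$$

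*Proof.* (i) Sufficiency is Step 1. Conversely, let a quadratic form $V\ge0$ satisfy (13). Since $\beta$ may be arbitrarily large, $\sigma\,\partial_xV\ge0$. Hence $V=p_1\sigma^2+p_2y^2/\psi$ with $p_1,p_2\ge0$. Taking $y=v=0$ in (13) shows that $p_1>0$. Taking $\rho_\omega=a$, $\beta=K$ and $v=gx$ gives
$$-Kp_1\sigma^2+\big(p_1(A+\psi)+p_2\big)\sigma x-p_2x^2\le0\quad\text{for all }\sigma,x .$$
Thus $(p_1(A+\psi)+p_2)^2\le4Kp_1p_2$. This forces $p_2>0$, and the arithmetic-geometric mean inequality gives $K\ge A+\psi$.

(ii) Let $K=A+\kappa\psi^{3/2}$ with $\kappa>0$ fixed. Then $4\epsilon^2\sim2g\kappa\psi^{3/2}$, $\Omega^2\sim A\psi$ and $\epsilon/\Omega\to0$. Uniformly in $|n|\le1$ and in $\tau$,
$$\alpha=1+o(1),\qquad\hat\alpha=n+o(1),\qquad Y=\cos\Omega\tau+o(1).$$
At $T_n$ one has $X=-Y>0$, and $K/\Omega\to\infty$, so $\Omega T_n\to\pi$. Put $B=\pi K^2/(2\Omega^3)\sim\frac\pi2\sqrt A\,\psi^{-3/2}$. Then (10) gives
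$$Q(T_n)-Q(0)=4\epsilon B\,(n+o(1)),\qquad\epsilon B\to\infty .$$
For $n=1$ this shows that $R_1>1$, so $m<1$ by Lemma 2. For $n=m$ the left side is $1$, so $m\to0$. Therefore
$$J=4\epsilon^2B\,(1+o(1))\to\pi g\kappa\sqrt A,\qquad D\to g .$$
For small $\psi$, the test holds if $\kappa>1/(\pi\sqrt A)$ and fails if $\kappa<1/(\pi\sqrt A)$. ∎

The quadratic threshold in (i) is the $\mathcal L_2$ analogue of the region $k\varphi>a+\psi$, which [4] proves exact for regulation with two or more channels. For the scalar loop (5), the quadratic threshold is never exact.

The worst case in Step 3 makes the effectiveness vary in time. The next theorem shows that the excess $K^*-A$ disappears for a time-invariant rotor in the unsaturated range. It complements the scalar regulation result of [3], and its proof uses the classical Lur'e–Postnikov function [13].

Write $\tilde f(\widetilde\nu,x,u)=f(\nu_0+\widetilde\nu,\omega_{r0}+x,(\theta_0+u)\mathbf 1)$, and let $\mathcal B$ be a box with the origin in its interior.

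**Theorem 2.** *Consider all $\tilde f\in C^1(\mathcal B)$ with $\tilde f(0)=0$, $|\partial_{\widetilde\nu}\tilde f|\le c$, $|\partial_x\tilde f|\le a$ and $\partial_u\tilde f\le-\varphi$, under the law (4) with ideal actuators. The bound (1) holds for every such plant, and every solution that stays in $\mathcal B$ and is unsaturated on $[0,t]$, if and only if $k\varphi\ge A$.*

*Proof.* Put $\chi(s)=-\tilde f(0,0,ks)$, so that $\chi(0)=0$ and $\chi'\ge k\varphi$. By Lemma 1, $y$ stays in the domain of $\chi$. Let $W=\frac12x^2+\psi^{-1}\int_0^y\chi(s)\,ds\ge0$. Then
$$\dot W\le-x\big(\chi(x+y)-\chi(y)\big)+ax^2+c|x\widetilde\nu|\le-(k\varphi-a)x^2+c|x\widetilde\nu| .$$
Integration gives $(k\varphi-a)\|x\|_t\le c\|\widetilde\nu\|_t$, which proves sufficiency.

If $k\varphi<A$, take $\tilde f=a_0x+c\widetilde\nu-\varphi u$ with $a_0=\min(a,k\varphi)$. The linear loop has the solution $x=\cos(\sqrt{k\varphi\psi}\,t)$ with $c\widetilde\nu=(k\varphi-a_0)x$, where $0\le k\varphi-a_0<g$. Steering to this orbit and following it long enough violates (1). Scaling down keeps the solution in $\mathcal B$ and unsaturated. ∎

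### 4.2 The Limit Imposed by Saturation

The sector bound is now dropped. Let $M=\varphi\min(\theta_0,\overline\theta-\theta_0)$ be the guaranteed control authority. For $\ell\ge0$, define $r_\ell=M/(a+\ell)$, $q_\ell(s)=\sqrt{(M-as)^2-\ell^2s^2}$ and
$$G(\ell)=4\int_0^{r_\ell}q_\ell(s)\,ds=\frac{4M^2}{a+\ell}\int_0^1\sqrt{(1-s)\Big(1-\frac{a-\ell}{a+\ell}\,s\Big)}\,ds.\tag{14}$$
The *critical energy* is
$$E^*=\frac{\mathcal E(a,M,g)}{c^2},\qquad\mathcal E(a,M,g)=\min_{0\le\ell<g}\frac{G(\ell)}{1-\ell^2/g^2}.\tag{15}$$
By (14), for every $\lambda>0$,
$$\mathcal E(\lambda a,M/\lambda,\lambda g)=\lambda^{-3}\mathcal E(a,M,g).\tag{16}$$

**Lemma 3.** *Let $z\ge0$ be absolutely continuous on $[0,t]$, with $z(0)=0$ and $\dot z\le az-M+|w|$ wherever $z>0$. If $\|w\|_t^2<\mathcal E(a,M,g)$, then $g\|z\|_t\le\|w\|_t$.*

*Proof.* Assume that $z\not\equiv0$. If $z$ reaches $M/a$, shorten the interval to end at the first such time. Then $\max z=r_\ell$ for some $\ell\ge0$. For either choice of $p=M-az\pm q_\ell(z)\ge0$, wherever $z>0$,
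$$w^2\ge2p|w|-p^2\ge2p\dot z+2p(M-az)-p^2=2p\dot z+\ell^2z^2 .$$
The outer inequality also holds almost everywhere on $\{z=0\}$. Integrate it with the plus sign up to a time of maximum, and with the minus sign afterwards. This gives
$$\|w\|_t^2-\ell^2\|z\|_t^2\ge2\int_0^{r_\ell}(M-as+q_\ell)\,ds-2\int_0^{r_\ell}(M-as-q_\ell)\,ds=G(\ell).$$
Since $G(0)\ge\mathcal E$, the case $\ell=0$ is impossible, so the interval was not shortened. If $\ell\ge g$, the claim follows at once. If $0<\ell<g$, then $G(\ell)\ge(1-\ell^2/g^2)\|w\|_t^2$, and hence $\ell^2\|z\|_t^2\le(\ell^2/g^2)\|w\|_t^2$. ∎

**Theorem 3.** *Let $E>E^*$. There are constant coefficients satisfying Assumptions 1 and 2, a wind of energy less than $E$, and a time $t$, such that (1) fails for every measurable pitch history with values in $[0,\overline\theta]^3$.*

*Proof.* For $\ell>0$, let $F(\ell)=2\int_0^{r_\ell}s^2/q_\ell(s)\,ds$. The substitution used in (14) shows that $F$ is continuous and that $F(\ell)\to\infty$ as $\ell\to0$. Extend $q_\ell$ by zero beyond $r_\ell$. Then Tonelli's theorem gives $dG/d(\ell^2)=-F$. Therefore the minimum in (15) is attained at some $\ell\in(0,g)$, where
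$$G=(g^2-\ell^2)F,\qquad\mathcal E=g^2F .$$

Let $z$ rise from $0$ to $r_\ell$ with $\dot z=q_\ell(z)$, rest there for a time $t_0>0$, and return to $0$ with $\dot z=-q_\ell(z)$. This takes a finite time $t$. Put $w=\dot z+M-az$ on $[0,t]$, and $w=0$ afterwards. Then $\|z\|_t^2=F+t_0r_\ell^2$ and $\|w\|_t^2=G+\ell^2\|z\|_t^2$. Consequently,
$$\|w\|_t^2=\mathcal E+\ell^2r_\ell^2t_0<\mathcal E+g^2r_\ell^2t_0=g^2\|z\|_t^2 .$$
Choose $t_0$ so small that $\|w\|_t^2<c^2E$.

Take $\rho_\omega=a$, $\rho_\nu=c$ and $\boldsymbol\rho_\theta=-\varphi\mathbf 1/3$. If $\overline\theta-\theta_0\le\theta_0$, apply the wind $\widetilde\nu=w/c$. Every allowed pitch history gives $\dot x\ge ax-M+w$, so $x\ge z$ and $\|x\|_t>\gamma\|\widetilde\nu\|_t$. Otherwise, apply $\widetilde\nu=-w/c$ and argue with $-x$. ∎

Theorem 3 covers every controller, even one that knows the plant and the future wind. In particular, under Assumption 1 the theorem of [1] must be read as conditional on its sector bound.

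### 4.3 The Complete Two-Layer Loop

Each actuator is driven by
$$\theta_{rj}=\theta_j-k_\theta\big(\dot\theta_j+L(\theta_j-\theta_d)\big),\qquad L\ge\zeta_0\omega_{n0},\qquad k_\theta\ge\frac{4L}{\underline\delta\,\omega_{n0}^2}.\tag{17}$$
This is the low-level law of [1] with a free filter constant $L$ and without the adaptive term. The reference $\theta_d=\theta_0+u$ is not assumed constant.

**Lemma 4.** *Let $\theta_d$ be absolutely continuous, with values in $[0,\overline\theta]$ and $\theta_d(0)=\theta_0$. Under Assumption 2, the loop (3), (17) keeps every $\theta_j$ in $[0,\overline\theta]$, and*
$$\max_j|\theta_j(t)-\theta_d(t)|\le\frac32\int_0^te^{-2L(t-\tau)/3}|\dot u(\tau)|\,d\tau.\tag{18}$$
*In particular, $\|\max_j|\theta_j-\theta_d|\|_t\le\frac9{4L}\|\dot u\|_t$.*

*Proof.* Drop the index, and put $\xi=\theta+\dot\theta/(2L)$. Then
$$\dot\theta=2L(\xi-\theta),\qquad\dot\xi=\kappa_1(\theta-\xi)+\kappa_2(\theta_d-\xi),$$
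where $\kappa_2=\frac12\delta\omega_{n0}^2k_\theta\ge2L$ and $\kappa_1=\kappa_2+2\varrho\zeta_0\omega_{n0}-2L\in[0,\kappa_2]$. This linear system has nonnegative off-diagonal and input coefficients, so it preserves nonnegativity. Applying this fact to $(\theta,\xi)$ and to $(\overline\theta-\theta,\overline\theta-\xi)$ proves the pitch bounds.

Let $e_1=\theta-\theta_d$, $e_2=\xi-\theta_d$ and $W=\max(|e_1|,\frac32|e_2|)$. Then
$$\dot e_1=2L(e_2-e_1)-\dot u,\qquad\dot e_2=\kappa_1(e_1-e_2)-\kappa_2e_2-\dot u .$$
Where $W=|e_1|$, this gives $\dot W\le-\frac{2L}3W+|\dot u|$. Where $W=\frac32|e_2|$, it gives
$$\dot W\le(\tfrac12\kappa_1-\kappa_2)W+\tfrac32|\dot u|\le-LW+\tfrac32|\dot u| .$$
Since $W(0)=0$, comparison gives (18). Young's convolution inequality gives the last claim. ∎

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $0<E<E^*$. Choose $\lambda>1$ with $\lambda^5E<E^*$, and put $\eta=\frac{9k\bar\varphi}{4L}\big(1+\frac{\bar\varphi}\varphi\big)$. Choose the gains in (4) and (17) so that*
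$$\psi\le(\lambda-1)a,\qquad\lambda a\Big(\frac1{k\varphi}+\frac{\gamma\sqrt{\psi E^*}}M\Big)\le1-\frac1\lambda,\qquad A\Big(\frac\lambda{k\varphi}+\frac\eta g\Big)\le1-\frac1\lambda.\tag{19}$$
*This is always possible, by taking $\psi$ small, $k$ large, and then $L$ and $k_\theta$ large. For every wind of energy at most $E$, the complete loop (2), (3), (4), (17) satisfies*
$$\|x\|_t\le\gamma\|\widetilde\nu\|_t,\qquad0\le\theta_j(t)\le\overline\theta\qquad\text{for all }t\ge0 .$$
*Moreover, $x\to0$ and $\theta_j\to\theta_0$.*

*Proof.* The right side of the loop is globally Lipschitz in the state, so solutions exist for all time. Lemma 4 gives the pitch bounds. The actuator error is treated by a small-gain argument [13].

Put $w=v+\boldsymbol\rho_\theta^\top(\boldsymbol\theta-\theta_d\mathbf 1)$. Then
$$\dot\sigma=(\rho_\omega+\psi)x-bu+w,\qquad|\rho_\omega+\psi|\le\lambda a,\qquad\varphi\le b\le\bar\varphi.\tag{20}$$
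Let $N=\lambda a\|\sigma\|_t+\|w\|_t$. By Lemma 1, $\|(\rho_\omega+\psi)x+w\|_t\le N$.

Multiply (20) by $u$ and integrate. Since $u$ is a function of $\sigma$ with the same sign, $\int_0^tu\dot\sigma\,d\tau\ge0$. Hence $\varphi\|u\|_t\le N$, and so
$$\|\dot u\|_t\le k\|\dot\sigma\|_t\le k(1+\bar\varphi/\varphi)N .$$
Lemma 4 now gives
$$\|w\|_t\le\|v\|_t+\eta N.\tag{21}$$
Next, let $z=\max\big(|\sigma|-M/(k\varphi),0\big)$. Since $|u|\ge\min(k|\sigma|,M/\varphi)$, one has $|\sigma|\le z+|u|/k$. Thus
$$\|\sigma\|_t\le\|z\|_t+\frac N{k\varphi}.\tag{22}$$

Suppose that, at a time $t$,
$$\|\sigma\|_t^2<\gamma^2E^*,\qquad\|w\|_t^2<\lambda^{-3}c^2E^*.\tag{23}$$
By Lemma 1, $|y|\le\gamma\sqrt{\psi E^*}$ on $[0,t]$. Where $z>0$, one has $b|u|\ge M$. There, (19) and (20) give
$$\dot z\le\lambda a\Big(z+\frac M{k\varphi}+|y|\Big)-M+|w|\le\lambda az-\frac M\lambda+|w| .$$
By (16) and (23), Lemma 3 applies with the parameters $(\lambda a,M/\lambda,\lambda g)$. It yields $\lambda g\|z\|_t\le\|w\|_t$. By (21) and (22), both $\|w\|_t$ and $\lambda g\|\sigma\|_t$ are then at most
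$$\Lambda\triangleq\|v\|_t+\Big(\eta+\frac{\lambda g}{k\varphi}\Big)N .$$
It follows that $N\le(A/g)\Lambda$. The last condition in (19) gives $\Lambda\le\|v\|_t+(1-1/\lambda)\Lambda$, that is, $\Lambda\le\lambda\|v\|_t$. Therefore
$$\|\sigma\|_t\le\gamma\|\widetilde\nu\|_t\le\gamma\sqrt E,\qquad\|w\|_t\le\lambda c\sqrt E.\tag{24}$$

Because $\lambda^5E<E^*$, the bounds (24) improve (23) by a margin independent of $t$. The norms are continuous in $t$ and vanish at $t=0$. Hence (23) cannot fail for a first time, and (24) holds for all $t$. Lemma 1 gives the gain bound.

Finally, $N$ is bounded, so $x$, $\dot x=\dot\sigma-\psi x$, $u$ and $\dot u$ are square integrable. Thus $x\to0$ and $u\to0$. The right side of (18) also tends to zero, so $\theta_j\to\theta_0$. ∎

By Theorems 3 and 4, $E^*$ is the supremum of the energies for which the gain $\gamma$ can be guaranteed. Under Assumption 2, the actuator dynamics and their faults do not lower it.

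## 5 Numerical Results

The formulas are evaluated for the bounds reported in [1] for a 5 MW WT: $a=1.5$, $c=1$, $\varphi=0.15$, $\gamma=0.25$ and $\psi=0.5$. The gain reported there corresponds to $\mu=1$. The figures below are rounded evaluations, and no aeroelastic simulation was performed.

**Table 1.** The test (8) at two gains.

| $k$ | $T$ | $m$ | $h$ | $J$ | $D$ | Test |
|---|---|---|---|---|---|---|
| 36.9 | 1.735 | −0.163 | 0.287 | 3.05 | 4.035 | fails |
| 37.0 | 1.743 | −0.226 | 0.312 | 4.35 | 4.050 | holds |

**Table 2.** The least gain allowed by each condition.

| Condition | Least $k$ |
|---|---|
| Sufficient condition (6) of [1] | 54.17 |
| Best quadratic storage function (Corollary 1) | 40.00 |
| Exact, time-varying coefficients (Theorem 1) | between 36.9 and 37.0 |
| Exact, time-invariant rotor (Theorem 2) | 36.67 |

The exact gain is about 32% below that of [1], and the asymptotic formula of Corollary 1 gives $36.99$. The gap widens with weaker integral action. For $\psi=0.05$, condition (6) requires about $118.7$, while $k=37$ still suffices.

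With $\theta_0=19.94^\circ$ and $\overline\theta=90^\circ$, the authority is $M\approx2.99$. The minimum in (15) lies near $\ell=1.7$, and $E^*\approx9.2\ \mathrm{m^2/s}$. This is a limit for the uncertainty class, which contains an open-loop unstable rotor. A particular turbine may tolerate much more, but proving so requires information beyond Assumptions 1 and 2.

## 6 Conclusion

The sufficient gain condition of [1] was replaced by a necessary and sufficient one under the same coefficient and sector bounds. The threshold lies strictly between the time-invariant value $A$ and the quadratic value $A+\psi$, and testing it requires one scalar root. Without the sector bound, no controller can guarantee the gain beyond the wind energy $E^*$. With bounded effectiveness and fault severity, a fixed-gain two-layer controller guarantees it for any prescribed smaller energy and keeps the pitch angles within their limits.

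## 7 Future Work

The gains in (19) are only sufficient and grow without bound as $E$ approaches $E^*$. The least gains for a given energy, the boundary case $E=E^*$, and the effect of pitch rate limits remain open. The necessity in Theorem 1 uses the absence of an upper bound on the effectiveness in Assumption 1, so the exact threshold under such a bound is also open.
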